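\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}}
\newcommand{\wbox}{\hfill$\square$}

\begin{document}

\title{Which Kernels Remove the Curse of Dimensionality from Bayesian Optimization with a Hidden Subspace?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract:}
High-dimensional Bayesian optimization often assumes that the objective depends on a few unknown linear combinations of its $D$ inputs, through a link function of bounded RKHS norm. We determine when this assumption makes optimization tractable, for every isotropic kernel with a non-increasing spectral density and with no non-degeneracy condition on the link. If the logarithmic integral of the spectral density converges, then on every convex domain in the unit ball the problem is polynomially equivalent to grid search, even without noise. If it diverges, subexponentially many evaluations suffice, and $O(D)$ exact evaluations suffice for $C^4$ kernels. With noise, polynomially many evaluations suffice at every fixed accuracy if and only if the one-dimensional spectral measure is determined by its moments. Uniform sampling followed by least squares is then enough. For the squared exponential kernel we find the exponent of $D$ up to an additive constant. On the box, a length-scale of order at least $\sqrt D$ is necessary for every kernel when there is noise.

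\vspace{9pt}
\noindent{\it Key words and phrases:}
Dimension reduction, high-dimensional BO, moment problem, quasi-analytic functions, simple regret.
\end{quotation}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process to past evaluations. Its standard guarantees hold uniformly over a ball in the reproducing kernel Hilbert space (RKHS) of the covariance kernel \cite{Bull}. They deteriorate quickly as the number $D$ of inputs grows.

A common remedy is to assume that $f(x)=g(B^Tx)$, where the unknown matrix $B$ has only $d$ columns. Hu, Li and Cai \cite{HLC} study this model for isotropic kernels with a non-increasing spectral density. They draw $N_0$ uniform points from a ball, estimate $B$ by minimum average variance estimation (MAVE) \cite{XTLZ}, and spend $N_1$ further evaluations on expected improvement. For non-degenerate links they obtain the simple regret bound $O_P(N_0^{-3/(D+4)}\log N_0+N_1^{-1/d})$. The first term is small only when $N_0$ is exponential in $D$. For box constraints they give an algorithm but no bound. This leaves open the question behind the model: does a hidden subspace remove the curse of dimensionality?

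In this paper we answer the question for every kernel in their class. The answer depends on two classical properties of the spectrum. The first is whether the \emph{logarithmic integral}
\begin{equation}\label{J}
J=\int_1^\infty \frac{\log(1/S(r))}{r^2}\,dr
\end{equation}
of the radial spectral density $S$ is finite. The second is whether the one-dimensional spectral measure $\mu$ is \emph{determinate}, that is, determined by its moments. For fixed $d$ and a small fixed target regret, the number of evaluations that the best algorithm needs on the ball is as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Kernel & No noise & Fixed noise level\\
\hline
$J<\infty$ (e.g.\ Mat\'ern) & $e^{\Theta(D)}$ & $e^{\Theta(D)}$\\
$J=\infty$, $\mu$ not determinate & $\Theta(D)$ for $C^4$ kernels & superpolynomial, but $e^{o(D)}$\\
$\mu$ determinate (e.g.\ squared exponential) & $\Theta(D)$ & polynomial\\
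\hline
\end{tabular}
\end{center}

The upper bounds hold on every convex domain in the unit ball. The exponential and superpolynomial lower bounds also hold on the inscribed box. In the first row we prove more: on \emph{every} such domain, the cost is at least a fixed power of the size of a grid. In the last row the uniform design of \cite{HLC} already suffices, and needs only $O(D\log D)$ points when there is no noise.

The reason for this picture is that, before $B$ is known, evaluations in high dimension reveal $g$ only on a small part of its domain. Everything depends on whether the values on that part control the rest. This is a question of unique continuation, which the two spectral conditions decide.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 describes the algorithms. Section 5 states and proves the main theorems, and Section 6 treats the unscaled box. Supporting lemmas are proved in the appendix.

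\section{Preliminary background}

We write $|\cdot|$ for the Euclidean norm, $\BB_D$ for the closed unit ball of $\R^D$, and $Q_D=[-D^{-1/2},D^{-1/2}]^D$ for the inscribed box. A \emph{domain} is a compact convex set $\X$ with $0\in\X\subset\BB_D$. Any other fixed radius can be absorbed into the length-scale of the kernel. Uniform distributions and gradients on $\X$ are taken within its linear span, and $\|\cdot\|_\infty$ is the supremum norm on $\X$. The packing number $M(\delta,\X)$ is the largest number of points of $\X$ at mutual distances at least $\delta$.

An algorithm chooses $x_1,\dots,x_N\in\X$ sequentially, possibly at random, and observes $y_n=f(x_n)+\sigma\zeta_n$. The $\zeta_n$ are independent standard normal variables, and $\sigma\in[0,1]$ is known. The setting of \cite{HLC} is $\sigma=0$. The simple regret is
\[
r_N=\max_{\X}f-\max_{n\le N}f(x_n).
\]

\subsection{The linear dimension reduction model}

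Let $\HH$ be the RKHS of a stationary kernel $K(z-z')$ on $\R^d$, where $d\le D$. Fix $R>0$ and put
\[
\F=\{x\mapsto g(B^Tx):\ B\in\R^{D\times d},\ B^TB=I_d,\ \|g\|_{\HH}\le R\}.
\]
Let $N^*(\eps,\X)$ be the least $N$ for which some algorithm satisfies $\sup_{f\in\F}Er_N\le\eps$. Let $N_D^*(\eps)$ be its supremum over all domains in $\R^D$. We take $0<\eps<R$ throughout. Only evaluations are counted, not computation.

\subsection{The covariance kernel}

We assume that
\begin{equation}\label{K}
K(z)=\int_{\R^d}e^{i\langle z,\xi\rangle}S(|\xi|)\,d\xi,\qquad K(0)=1,
\end{equation}
with $S\ge0$ bounded and non-increasing. Up to normalization, this covers all kernels allowed by conditions (A2) and (A3) of \cite{HLC}. Let $\mu$ be the law of $\xi_1$ under the density $S(|\xi|)$, so that $K(te_1)=\int e^{it\lambda}d\mu(\lambda)$. We call $\mu$ \emph{determinate} if all its moments are finite and no other probability measure on $\R$ has the same moments. Neither this property nor the finiteness of (\ref{J}) depends on the length-scale.

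Every Mat\'ern kernel has $J<\infty$, because $S$ decays polynomially. A measure with an exponential moment is determinate, and this covers the squared exponential (SE) kernel $K(z)=\exp(-|z|^2/2\ell^2)$. The kernels with $S(r)\propto\exp(-r^\alpha)$ are all infinitely differentiable. They have $J<\infty$ for $\alpha<1$ and determinate $\mu$ for $\alpha\ge1$.

Determinacy implies $J=\infty$ by Krein's criterion, but the converse fails. For example, let $r_1=2$, $r_{n+1}=\exp(r_n^2)$ and $K(z)\propto\sum_n r_n^{-5}\exp(-r_n^2|z|^2/2)$. Then $K\in C^4$, and $\mu$ has no sixth moment. Also $S(r)\le C\exp(-r_n^2/2)$ for $r\ge r_n^2$, so each interval $[r_n^2,2r_n^2]$ contributes at least $1/4-o(1)$ to $J$. All three rows of the table therefore occur.

\section{Literature review on hidden-subspace problems}

One group of BO methods restricts the search to a random subspace \cite{Wang,Letham}. On a bounded domain, that subspace need not contain a nearly optimal feasible point. A second group estimates the subspace, either from finite differences \cite{FSV,DKC,Cartis} or by regression \cite{HLC}. Their guarantees rely on non-degeneracy of the link, typically through the smallest eigenvalue of a gradient covariance matrix, and are not uniform over an RKHS ball. Joint least squares over $B$ and $g$ is studied in \cite{HKRR} for mean squared prediction error, which does not by itself control the maximum. Recent multi-index bandit results \cite{Dey} concern finitely many arms and random contexts, and also assume an eigenvalue bound.

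The closest results concern recovery of ridge functions, the case $d=1$. A link supported on a small cap makes recovery on the ball exponentially hard under finite smoothness \cite{FSV,MUV}, and there is a similar result for the cube \cite{DM}. If all derivatives are bounded by one constant, Taylor expansion gives quasi-polynomial tractability \cite{MUV,Vyb}. Zaitseva, Malykhin and Ryutin \cite{ZMR} recover analytic ridge functions on the ball from $O(D\log^2D)$ evaluations, provided the evaluation errors are at most $\exp(-c\log^2D)$. With noise, a link $z^k$ with $k\ge2$ costs $D^k$ evaluations on the ball, up to logarithms \cite{Huang,RHJR}. These works treat particular classes of links on particular domains. We know of no earlier necessary and sufficient condition on the kernel.

Our proofs borrow several ideas. The cap-supported link is from \cite{FSV,MUV}, and we combine it with Maurey's sampling argument \cite{Pisier} to reach all convex domains. The order $D^k$ in Lemma \ref{hidden} is the one found in \cite{Huang,RHJR}. Reducing a volume estimate to rays is the method of Brudnyi and Ganzburg \cite{BG}. Quantitative relatives of Lemma \ref{line}(b) for Denjoy--Carleman classes appear in \cite{NSV}. Lemma \ref{jets} uses the exchange argument of optimal design \cite{Fed} and the treatment of misspecification in \cite{LSW}. The spectral conditions themselves, and the tools used in Lemma \ref{flat}, come from classical weighted approximation \cite{Akh,Koosis}.

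\section{Methodology}

Algorithm \ref{alg1} keeps the uniform design of sequential MAVE-BO. It fits the link and the directions together, and aims at a small error $\|\hat f-f\|_\infty$. We do not try to bound the error of $\hat B$. No uniform bound on that error is possible, since $g$ may depend arbitrarily weakly on some direction.

\begin{algorithm}[ht]
\caption{Uniform design and least squares}\label{alg1}
\begin{algorithmic}[1]
\Require number of points $n$, number of replicates $q$.
\State Draw $X_1,\dots,X_n$ independently and uniformly from $\X$.
\State Evaluate each $X_i$ exactly $q$ times and form the average $\bar y_i$.
\State Choose $\hat f=\hat g(\hat B^T\cdot)\in\F$ to minimize $\sum_i(\bar y_i-\hat f(X_i))^2$.
\State Maximize $\hat g$ over $\hat B^T\X$, and evaluate a point of $\X$ that projects to the maximizer.
\end{algorithmic}
\end{algorithm}

Finding the point in the last step is a convex feasibility problem, which \cite{HLC} solve by alternating projections. When evaluations are exact, Algorithm \ref{alg2} uses sampled gradients instead, in the spirit of \cite{FSV,Cartis}. Here $P_U$ is the orthogonal projection onto $U$.

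\begin{algorithm}[ht]
\caption{Gradient sampling for exact evaluations}\label{alg2}
\begin{algorithmic}[1]
\Require step $\tau$, mesh $\beta$.
\State Draw $X_1,\dots,X_d$ independently and uniformly from $\X$.
\State Estimate each $\nabla f(X_i)$ by forward differences of step $\tau$ along an orthonormal basis. Use zero for a difference that would leave $\X$.
\State Let $U$ be the span of the $d$ estimates, and take a maximal $\beta$-separated subset of $P_U\X$.
\State For each of its points, evaluate one preimage in $\X$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

Section 5.1 collects facts about the RKHS, Section 5.2 states the theorems, and Section 5.3 proves them. Unless stated otherwise, $d$ is fixed and constants may depend on $K$, $d$, $R$ and $\eps$. They never depend on $D$, $\X$, $f$ or $\sigma$.

\subsection{The RKHS and its restriction to lines}

The space $\HH$ consists of the real functions
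\[
g(z)=\int h(\xi)e^{i\langle z,\xi\rangle}S(|\xi|)\,d\xi,\qquad \|g\|_{\HH}^2=\int|h(\xi)|^2S(|\xi|)\,d\xi<\infty .
\]
Translations preserve this norm, and taking the real part of a complex function of this form does not increase it. If $\|g\|_{\HH}\le R$, then $|g|\le R$ and $|g(z)-g(z')|\le R\{2-2K(z-z')\}^{1/2}$. Equicontinuity and weak compactness show that $\F$ is compact in $C(\X)$. Evaluating on a grid gives
\begin{equation}\label{grid}
N^*(\eps,\X)\le M(\delta,\X)\le(3/\delta)^D\qquad\text{for some }\delta=\delta(\mu,R,\eps)\in(0,1].
\end{equation}

The measure $\mu$ has an even density $m$ that is non-increasing on $[0,\infty)$. Monotonicity and integrability give $S(r)\le Cr^{-d}$. For $d\ge2$ it follows that
\begin{equation}\label{marg}
m(\lambda)\le\int_{\R^{d-1}}\min\{S(|\lambda|),C|u|^{-d}\}\,du\le C'S(|\lambda|)^{1/d},
\end{equation}
and for $d=1$ we have $m(\lambda)=S(|\lambda|)$.

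Let $\HH_1$ be the RKHS on $\R$ with spectral density $m$. For a unit vector $e$, the function $t\mapsto g(z+te)$ lies in $\HH_1$ and has norm at most $\|g\|_{\HH}$. If $\psi\in\HH_1$ and $0<a\le1$, then $m(\lambda/a)\le m(\lambda)$, and a change of variables gives
\begin{equation}\label{dil}
\|\psi(a\,\cdot)\|_{\HH_1}\le a^{-1/2}\|\psi\|_{\HH_1}.
\end{equation}
This is the one-dimensional form of Lemma 3 of \cite{HLC}. Whenever the moment is finite, we also have
\begin{equation}\label{der}
|\psi^{(j)}|\le\|\psi\|_{\HH_1}\Big(\int\lambda^{2j}d\mu\Big)^{1/2}.
\end{equation}

We use three classical theorems.

\medskip\noindent
(F1) \emph{Paley and Wiener's construction} \cite[Ch.~IV]{Koosis}. Let $\omega\ge0$ be non-decreasing with $\int_1^\infty\omega(r)r^{-2}dr<\infty$. Then every interval supports a nonzero continuous function whose Fourier transform is $O(e^{-\omega(|\lambda|)})$.

\medskip\noindent
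(F2) \emph{Beurling's theorem} \cite[Ch.~VII]{Koosis}. Let $\nu$ be a finite complex measure on $\R$ with $\int_1^\infty r^{-2}\log|\nu|([r,\infty))\,dr=-\infty$. If its Fourier transform vanishes on a set of positive measure, then $\nu=0$.

\medskip\noindent
(F3) \emph{M.~Riesz's theorems} \cite{Akh,BC}. Let $\mu$ have all moments. If $\mu$ is determinate, the polynomials are dense in $L^2((1+\lambda^2)\mu)$. If $\mu$ is not determinate and the polynomials are dense in $L^2(\mu)$, then $\mu$ is discrete.

\subsection{Bounds on the number of evaluations}

Beyond the conventions of Section 2, our only assumptions are the following.

\medskip\noindent
(A1) The objective belongs to $\F$.

\noindent
(A2) The kernel has the form (\ref{K}), with $S$ bounded and non-increasing.

\begin{thm}[The curse of dimensionality]\label{thm1}
Assume (A1) and (A2), and let $0\le\sigma\le1$.
\begin{enumerate}
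\item[(a)] If $J<\infty$, then for every $\delta\in(0,1]$ there is $\eps>0$ such that, for every $D$ and every domain,
\[
N^*(\eps,\X)\ge\tfrac14M(\delta,\X)^{\delta^2/33}.
\]
In particular, $N^*(\eps,\X)=e^{\Theta(D)}$ on $\BB_D$ and on $Q_D$ for all small $\eps$.
\item[(b)] If $J=\infty$, then $N_D^*(\eps)=e^{o(D)}$ for every $\eps$. Algorithm \ref{alg1} attains this bound.
\item[(c)] If $J=\infty$, $K\in C^4$ and $\sigma=0$, then
\[
N_D^*(\eps)\le d(D+1)+(1+4L/\eps)^d,\qquad L=R\Big(\int\lambda^2d\mu\Big)^{1/2}.
\]
For every kernel and noise level, $N^*(\eps,\BB_D)\ge cD$ when $\eps<R(1-K(e_1))$.
\end{enumerate}
\end{thm}

Part (a) and (\ref{grid}) are what we mean by polynomial equivalence with grid search. After a change of accuracy, each of $N^*$ and $M$ is bounded by a polynomial in the other, uniformly over dimensions and domains.

\begin{thm}[Polynomial cost with noise]\label{thm2}
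Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] If $\mu$ is determinate, then for every $\eps$ there is an integer $k=k(\mu,R,\eps)$ such that, on every domain, Algorithm \ref{alg1} has expected regret at most $\eps$ after
\[
O(D\log D+\sigma^2D^{2k+3})
\]
evaluations. Moreover, $N_D^*(\eps)\le CD^{k+2}$, where $C$ depends only on $\mu$, $R$ and $\eps$.
\item[(b)] If $\mu$ is not determinate, there is $\eps>0$ such that, for every $k$ and some $c_k>0$,
\[
N^*(\eps,\X)\ge c_k\sigma^2D^k\qquad\text{whenever }Q_D\subset\X\subset\BB_D.
\]
\end{enumerate}
\end{thm}

\begin{cor}
Fix $\sigma>0$. The cost is polynomial in $D$ at every fixed accuracy if and only if $\mu$ is determinate. The same criterion holds for the ball, for the inscribed box, and for all domains together.
\end{cor}

The last bound in Theorem \ref{thm2}(a) does not involve $d$. Consider a radial kernel that satisfies (A2) in every dimension. If the noisy problem has polynomial cost for $d=1$, it therefore has polynomial cost for $d=D$ as well. For the SE kernel, the exponent is nearly the same for all $d$.

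\begin{thm}[The SE exponent]\label{thm3}
Let $K(z)=\exp(-|z|^2/2\ell^2)$. Put $s_j=P(Z\ge j)^{1/2}$, where $Z$ is Poisson with mean $\ell^{-2}$, and let $k=\max\{j:Rs_j>\eps\}$. Suppose $\eps$ is small enough that $k\ge4\ell^{-4}$. Then, for all $1\le d\le D$ and all domains $\X\supset Q_D$,
\[
c\,\sigma^2D^{k}\le N^*(\eps,\X)\le N_D^*(\eps)\le CD^{k+4},
\]
where $c$ and $C$ depend only on $\ell$, $R$ and $\eps$. As $\eps\to0$, $k\sim2\log(1/\eps)/\log\log(1/\eps)$.
\end{thm}

For a general determinate kernel, the exponent in Theorem \ref{thm2} comes from compactness and is not explicit. The same is true of the step $\tau$ behind Theorem \ref{thm1}(c), which may depend on the domain. That part relies on exact evaluations. In contrast, the proof of Theorem \ref{thm2}(a) shows that $O(D\log D)$ evaluations still suffice under arbitrary errors of size $cD^{-k-1}$.

\subsection{Proof of the main theorems}

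The proofs use Lemmas \ref{bump}--\ref{hidden}, which are established in the appendix. The first two give the lower bound in Theorem \ref{thm1}.

\begin{lem}\label{bump}
If $J<\infty$, then for every $a>0$ there is $g_0$ with $\|g_0\|_{\HH}\le R$, $g_0(0)>0$, and $g_0(z)=0$ whenever $|z_1|\ge a$.
\end{lem}

For a unit vector $\theta$, let $x_\theta$ maximize $\theta^Tx$ over $\X$. Define the cap
$C_\theta=\{x\in\X:\theta^T(x_\theta-x)\le\delta/8\}$.

\begin{lem}\label{caps}
If a probability measure $\pi$ on $\X$ satisfies $\pi(C_\theta)\ge1/A$ for all $\theta$, then $M(\delta,\X)\le2A^{\lceil32/\delta^2\rceil}$.
\end{lem}

For the upper bounds, let $\LL$ be the set of functions on $[0,1]$ of the form
\[
\phi(t)=\psi_1(a_1t)-\psi_2(a_2t),\qquad \|\psi_i\|_{\HH_1}\le R,\quad a_i\in[0,2].
\]
It depends only on $\mu$ and $R$. It contains the restriction of $f-\tilde f$ to every segment of $\X$, for all $f,\tilde f\in\F$, even when their subspaces differ. Put $\LL_\eps=\{\phi\in\LL:|\phi(0)|\ge\eps/8\}$.

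\begin{lem}\label{line}
(a) If $J=\infty$, then for every $\delta\in(0,1)$ there is $\eta>0$ such that each $\phi\in\LL_\eps$ satisfies $|\phi|\ge\eta$ on a subinterval of $[1-\delta,1]$ of length $\eta$.

(b) If $\mu$ is determinate, there are $k\ge1$ and $b,C>0$, depending only on $\mu$, $R$ and $\eps$, such that for all $\phi\in\LL_\eps$, $t\in[0,1]$ and $\eta>0$,
\[
\max_{0\le j\le k}|\phi^{(j)}(t)|\ge b,\qquad \mathrm{Leb}\{|\phi|\le\eta\}\le C\eta^{1/k}.
\]
\end{lem}

\begin{lem}\label{ls}
Let $0<\eta\le\eps/8$, and let $X$ be uniform on $\X$. Suppose that
\begin{equation}\label{sb}
P(|f(X)-\tilde f(X)|\ge\eta)\ge\rho\quad\text{for all }f,\tilde f\in\F\text{ with }\|f-\tilde f\|_\infty\ge\eps/8.
\end{equation}
Let $\mathcal N\subset\F$ be an $\eta/2$-net. With $n=\lceil\rho^{-1}\log(8R|\mathcal N|/\eps)\rceil$ and a suitable $q$, Algorithm \ref{alg1} has expected regret at most $\eps$ and uses $O(n+\sigma^2n^2/\eta^2)$ evaluations.
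\end{lem}

\begin{lem}\label{grad}
Let $J=\infty$, $K\in C^4$ and $f\in\F$. The gradients of $f$ at $d$ independent uniform points of $\X$ almost surely span $\Gamma=\mathrm{span}\{\nabla f(x):x\in\X\}$.
\end{lem}

When $\mu$ has all moments, write $T_jf(x)=\frac{d^j}{dt^j}f(tx)\big|_{t=0}$. This is a polynomial in $x$ of degree at most $j$.

\begin{lem}\label{jets}
Let $\mu$ have all moments, and let $k\ge1$. From $O(D^{k+2})$ evaluations one can form polynomials $\hat T_0,\dots,\hat T_k$ with $E\max_j\|\hat T_j-T_jf\|_\infty=O(D^{-1/4})$. The constants depend only on $\mu$, $R$ and $k$.
\end{lem}

The last two lemmas give the lower bounds with noise.

\begin{lem}\label{flat}
If $\mu$ is not determinate, there are $b>0$ and $t\in[-1,1]$ with the following property. For every $k$ there are $L_k<\infty$ and $g$ such that $\|g\|_{\HH}\le R$, $g(te_1)\ge b$, and $|g(z)|\le L_k|z_1|^k$ for all $z$.
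\end{lem}

\begin{lem}\label{hidden}
For each vertex $\theta$ of $Q_D$, let $f_\theta$ be a continuous function on $\X$ with $\max f_\theta\ge b>\eps$ and $|f_\theta(x)|\le\min\{R,L_k|\theta^Tx|^k\}$. An algorithm with expected regret at most $\eps$ on every $f_\theta$ needs $N\ge c\sigma^2D^k$, where $c>0$ depends only on $R$, $L_k$, $k$ and $b-\eps$.
\end{lem}

In what follows, $B_\theta$ is any $D\times d$ matrix with orthonormal columns whose first column is $\theta$.

\pf{Theorem \ref{thm1}}
(a) Take $g_0$ from Lemma \ref{bump} with $a=\delta/8$, and set $\eps=g_0(0)/2$. The function $f_\theta(x)=g_0(B_\theta^T(x-x_\theta))$ belongs to $\F$. It vanishes outside $C_\theta$, and its maximum is at least $2\eps$. An algorithm with expected regret at most $\eps$ must therefore enter $C_\theta$ with probability at least $1/2$ when run on $f_\theta$.

Until it enters $C_\theta$, its observations are those of the zero function. So when run on the zero function, it enters each cap with probability at least $1/2$. Let $\pi$ be the law of a uniformly chosen one of its $N$ points in that run. Then $\pi(C_\theta)\ge1/(2N)$ for all $\theta$. Lemma \ref{caps} gives $M(\delta,\X)\le2(2N)^{33/\delta^2}$, which implies the stated bound.

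A greedy choice and Hoeffding's inequality give at least $e^{D/8}$ vertices of $Q_D$ at mutual Hamming distances at least $D/4$. Hence $M(1,\BB_D)\ge M(1,Q_D)\ge e^{D/8}$. The upper bound is (\ref{grid}).

\smallskip
(b) Let $F=f-\tilde f$ satisfy $|F(x_0)|\ge\eps/8$ at some $x_0\in\X$. We may assume that $D'=\dim\X\ge1$. In polar coordinates about $x_0$, a uniform point of $\X$ is
\begin{equation}\label{polar}
X=x_0+T(Y-x_0),
\end{equation}
where $Y$ is the far end of the ray through $X$, and $T$ is independent of $Y$ with density $D't^{D'-1}$ on $[0,1]$. Given $Y$, the function $t\mapsto F(x_0+t(Y-x_0))$ lies in $\LL_\eps$. By Lemma \ref{line}(a), condition (\ref{sb}) holds with a constant $\eta\le\eps/8$ and $\rho=\eta(1-\delta)^D$.

A net of $\F$ can be formed from a net of the links in $C(\BB_d)$ and a $\beta$-net of the matrices in operator norm. The latter needs at most $(3/\beta)^{dD}$ elements. By equicontinuity a constant $\beta$ suffices, so $\log|\mathcal N|=O(D)$. Lemma \ref{ls} gives a budget of $O(D^2(1-\delta)^{-2D})$. Since $\delta$ is arbitrary, (b) follows.

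\smallskip
(c) Since $K\in C^4$, the fourth moment of $\mu$ is finite. Thus $\F$ is bounded in $C^2$ and compact in $C^1(\X)$, and its members satisfy $|\nabla f|\le L$. Algorithm \ref{alg2} with $\beta=\eps/(2L)$ has the stated budget. Fix $\X$, and suppose that no step $\tau$ achieves worst-case expected regret $\eps$. Then there are $\tau_j\to0$ and $f_j\in\F$ with expected regret above $\eps$. We may assume that $f_j\to f\in\F$ in $C^1(\X)$.

Use the same $X_1,\dots,X_d$ for every $j$. Almost surely they lie in the relative interior of $\X$, so the estimated gradients converge to the $\nabla f(X_i)$. By Lemma \ref{grad}, their spans $U_j$ satisfy $\|P_\Gamma(I-P_{U_j})\|\to0$. Let $x^*$ maximize $f$. Some evaluated point $x$ has $|P_{U_j}(x-x^*)|\le\beta$, and integration along the segment gives
\[
f(x^*)-f(x)\le L|P_\Gamma(x-x^*)|\le L\beta+o(1).
\]
The upper limit of the regrets is therefore at most $\eps/2$ almost surely. They are bounded, so this contradicts the choice of the $f_j$.

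For the lower bound, take $f(x)=RK(B^Tx-e_1)$ with $B$ uniformly distributed. Its maximum on $\BB_D$ is $R$. Let $N\le D$. Apply Gram--Schmidt to the evaluated points, adding an arbitrary new direction at each dependent step, to obtain orthonormal vectors $u_1,\dots,u_N$. We may reveal $B^Tu_n$ to the algorithm at step $n$.

Given the past, the law of $B$ is invariant under rotations that fix $u_1,\dots,u_{n-1}$. Hence $(B^Tu_n)_{n\le N}$ has the law of the first $N$ rows of $B$, and
\[
E\max_n|B^Tx_n|^2\le E\sum_n|B^Tu_n|^2=dN/D.
\]
As $N/D\to0$, the average regret tends to $R(1-K(e_1))$, uniformly over algorithms. \wbox

\pf{Theorem \ref{thm2}}
(a) Take $k$ and $b$ from Lemma \ref{line}(b). The density of $T$ in (\ref{polar}) is at most $D$, so $P(|F(X)|\le\eta)\le CD\eta^{1/k}$. Thus (\ref{sb}) holds with $\rho=1/2$ and $\eta=cD^{-k}$.

The links are bounded in $C^{dk}$. They therefore have an $\eta/4$-net in $C(\BB_d)$ whose size has logarithm $O(\eta^{-1/k})=O(D)$ \cite{KT}. They are also uniformly Lipschitz, so a mesh of order $\eta$ suffices for the matrices. Hence $\log|\mathcal N|=O(D\log D)$, and Lemma \ref{ls} gives the first bound.

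For the second bound, apply Lemma \ref{jets} and choose $\hat f\in\F$ to minimize $\max_j\|T_j\hat f-\hat T_j\|_\infty$. With probability $1-O(D^{-1/4})$ we have $\max_j\|T_j(\hat f-f)\|_\infty<b$. On this event $\|\hat f-f\|_\infty<\eps/8$. Otherwise $\phi(t)=(\hat f-f)((1-t)x)$ would belong to $\LL_\eps$ for some $x$, and would violate Lemma \ref{line}(b) at $t=1$.

Evaluating a maximizer of $\hat f$ gives expected regret at most $\eps/4+O(D^{-1/4})$. This proves the bound for large $D$, and (\ref{grid}) covers the remaining $D$. None of these constants involves $d$.

\smallskip
(b) Take $g$ from Lemma \ref{flat} and put $f_\theta(x)=g(B_\theta^Tx)$. Since $t\theta\in Q_D$, we have $\max f_\theta\ge b$. Apply Lemma \ref{hidden} with $\eps=b/2$. \wbox

\pf{Theorem \ref{thm3}}
Here $\mu=N(0,\ell^{-2})$. The coefficient of $e^{i\lambda}$ on the $j$th orthonormal Hermite polynomial has squared modulus $P(Z=j)$. So $s_j$ is the distance in $L^2(\mu)$ from $e^{i\lambda}$ to the polynomials of degree less than $j$.

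In particular, there is $h$ of norm $R$ with $\int\lambda^jh\,d\mu=0$ for $j<k$ and $\int e^{i\lambda}h\,d\mu=Rs_k$. Put $\psi(t)=\mathrm{Re}\int e^{it\lambda}h\,d\mu$ and $g(z)=\psi(z_1)K(0,z_2,\dots,z_d)$. The spectral density is a product, so $\|g\|_{\HH}\le R$. Also $g(e_1)=Rs_k>\eps$, and $|g(z)|\le L_k|z_1|^k$ by (\ref{der}), with $L_k$ independent of $d$. Lemma \ref{hidden}, applied to $g(B_\theta^T\cdot)$, gives the lower bound.

For the upper bound, let $p$ be the best approximation to $e^{i\lambda}$ of degree less than $k+2$. Define
\[
\Delta(u)=i\int_0^u(e^{iv}-p(v))\,dv=e^{iu}-\sum_{j=0}^{k+2}c_j(iu)^j .
\]
For $a\in[0,1]$, the Cauchy--Schwarz inequality gives $|\Delta(a\lambda)|^2\le\lambda\int_0^\lambda|e^{iv}-p(v)|^2dv$. Since $\int_{|v|}^\infty\lambda m(\lambda)\,d\lambda=\ell^{-2}m(v)$, Fubini's theorem yields $\|\Delta(a\,\cdot)\|_{L^2(\mu)}\le s_{k+2}/\ell$.

For each $x\in\X$ we can write $f(tx)=\int h(\lambda)e^{iat\lambda}d\mu$, with $a=|B^Tx|\le1$ and $\|h\|_{L^2(\mu)}\le R$. Taking real parts, we obtain
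\[
\Big\|f-\sum_{j=0}^{k+2}(\mathrm{Re}\,c_j)T_jf\Big\|_\infty\le\frac{Rs_{k+2}}{\ell}\le\frac{Rs_{k+1}}{\ell^2\sqrt{k+2}}<\frac\eps2 .
\]
The middle step uses $P(Z=j)=P(Z=j-1)/(\ell^2j)$. Estimate the $T_jf$ by Lemma \ref{jets}, at a cost of $O(D^{k+4})$, and evaluate a maximizer of $\sum_j(\mathrm{Re}\,c_j)\hat T_j$. The expected regret is at most $\eps$ for large $D$, and (\ref{grid}) covers the remaining $D$. Finally, $\log(1/s_j)\sim\frac12j\log j$, which gives the asymptotics of $k$. \wbox

\section{Extension}

In applications the domain is usually $[-1,1]^D$, whose radius is $\sqrt D$. Suppose the kernel is $K(\cdot/\ell_D)$. After rescaling, this is the problem on $Q_D$ with kernel $K(a_D\,\cdot)$, where $a_D=\sqrt D/\ell_D$.

If $\ell_D$ is a constant multiple of $\sqrt D$, Theorems \ref{thm1}--\ref{thm3} apply directly. This is the scaling recommended by Hvarfner, Hellsten and Nardi \cite{HHN}. With noise, no smaller order gives polynomial cost.

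\begin{thm}\label{thm4}
Let $K$ satisfy (A2), fix $\sigma>0$, and let $\ell_D=o(\sqrt D)$. For every $\eps<R$, the number of evaluations needed for expected regret $\eps$ on $[-1,1]^D$, with kernel $K(\cdot/\ell_D)$, grows faster than every power of $D$.
\end{thm}

\noindent{\sc Proof.}
Let $\Omega$ be the interior of $\{\xi:S(|\xi|)>0\}$. The weight $1/S$ is locally bounded on $\Omega$, so the real functions with Fourier transform in $C_c^\infty(\Omega)$ are dense in $\HH$. Approximating a multiple of $K$, choose such a function $g_0$ with $\|g_0\|_{\HH}<R$ and $g_0(0)>\eps$. Each function $w_1^jg_0(w)$ is of the same kind. For fixed $k$ and large $D$, the function
\[
g(z)=(z_1/a_D)^kg_0(z-a_De_1)=(1+w_1/a_D)^kg_0(w),\qquad w=z-a_De_1,
\]
therefore has norm $\|g_0\|_{\HH}+O(1/a_D)\le R$. So $f_\theta(x)=g(a_DB_\theta^Tx)$ is an admissible objective on $Q_D$. It satisfies $f_\theta(\theta)=g_0(0)$ and $|f_\theta(x)|\le R|\theta^Tx|^k$. Lemma \ref{hidden} gives $N\ge c_k\sigma^2D^k$. \wbox

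\medskip
Noise is essential here. For a fixed length-scale, $\sigma=0$, $K\in C^4$ and $J=\infty$, Theorem \ref{thm1}(c) applied to $K(a_D\,\cdot)$ gives the polynomial bound $d(D+1)+(1+C\sqrt D/\eps)^d$.

\appendix

\section{Proof of the supporting lemmas in Section 5}

\pf{Lemma \ref{bump}}
Apply (F1) with $\omega(r)=\log^+(1/S(\sqrt d\,r))+d\log(1+r)$. After taking a real or imaginary part, translating and scaling, we get a real function $\chi$ supported in $(-a,a)$ with $\chi(0)=1$ and the stated Fourier decay. Let $g_0(z)=\prod_i\chi(z_i)$. Some coordinate of $\xi$ has modulus at least $|\xi|/\sqrt d$. Hence the Fourier transform of $g_0$ satisfies
\[
|\hat g_0(\xi)|^2/S(|\xi|)\le C(1+|\xi|)^{-2d}.
\]
The right side is integrable, so $g_0\in\HH$. Multiply $g_0$ by a small constant. \wbox

\pf{Lemma \ref{caps}}
Let $\mathcal C$ be the convex set of means of probability measures $\nu\le A\pi$. The conditional law $\pi(\cdot\mid C_\theta)$ is such a measure, so $\sup_{y\in\mathcal C}\theta^Ty\ge\theta^Tx_\theta-\delta/8$ for all $\theta$. By separation, each $x\in\X$ has distance at most $\delta/8$ from $\mathcal C$. Choose $\nu\le A\pi$ whose mean is at distance less than $\delta/4$ from $x$.

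Let $q=\lceil32/\delta^2\rceil$, and let $\bar X$ be the average of $q$ independent points. Under $\nu^{\otimes q}$ we have $E|\bar X-E\bar X|^2\le1/q$, so $|\bar X-x|<\delta/2$ with probability at least $1/2$. Under $\pi^{\otimes q}$ the same event has probability at least $A^{-q}/2$. These events are disjoint as $x$ ranges over a $\delta$-separated set. \wbox

\pf{Lemma \ref{line}}
The set $\LL_\eps$ is compact in $C[0,1]$ and does not contain zero. By (\ref{dil}), every $\phi\in\LL$ has the form $\phi(t)=c+\psi(2t)$, where $\psi(t)=\int he^{it\lambda}d\mu$ and $h\in L^2(\mu)$. The constant $c$ accounts for terms with $a_i=0$. We will need no bound on the norm of $h$.

(a) Suppose $c+\psi$ vanishes on an interval. Convolve it with a continuous probability density $\chi$ of small support. The result vanishes on a smaller interval. It is the Fourier transform of $\nu=c\delta_0+h\hat\chi m\,d\lambda$, where $\hat\chi(\lambda)=\int\chi(t)e^{-it\lambda}dt$. By Cauchy--Schwarz and (\ref{marg}), for $r\ge1$,
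\[
|\nu|([r,\infty))\le\|h\|_{L^2(\mu)}\|\hat\chi\|_{L^2(\R)}\,m(r)^{1/2}\le CS(r)^{1/(2d)}.
\]
Since $J=\infty$, (F2) gives $\nu=0$. Shrinking the support of $\chi$ gives $c+\psi\equiv0$.

Thus $\max_{[1-\delta,1]}|\phi|$ is positive on $\LL_\eps$, and by compactness it is bounded away from zero. Equicontinuity now gives (a).

(b) By (\ref{der}), the derivatives of each order are uniformly bounded on $\LL$. Uniform convergence in $\LL$ therefore implies convergence of all derivatives. Suppose that $c+\psi$ and all its derivatives vanish at a point $s$. Then $\int\lambda^jhe^{is\lambda}d\mu=0$ for $j\ge1$. This says that $he^{is\lambda}/\lambda$ is orthogonal to all polynomials in $L^2(\lambda^2\mu)$. By (F3) the polynomials are dense in $L^2((1+\lambda^2)\mu)$, and hence in $L^2(\lambda^2\mu)$. So $h=0$, and then $c=0$.

The open sets $\{(\phi,t):\phi^{(j)}(t)\ne0\}$, $j\ge0$, thus cover the compact set $\LL_\eps\times[0,1]$. A finite subcover gives $k$ and $b$.

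For the second claim we may assume that $\eta<b/2$. Split $[0,1]$ into a bounded number of intervals, on each of which $|\phi^{(j)}|\ge b/2$ for some $j\le k$. Suppose $\{|\phi|\le\eta\}$ has measure $v>0$ within one of them. Then $j\ge1$, and this set contains points $t_0<\dots<t_j$ with consecutive gaps at least $v/j$. The mean value theorem for divided differences gives
\[
\frac{b}{2\,j!}\le\sum_{i=0}^j\frac{|\phi(t_i)|}{\prod_{l\ne i}|t_i-t_l|}\le\frac{\eta}{j!}\Big(\frac{2j}{v}\Big)^j .
\]
Hence $v\le2k(2\eta/b)^{1/k}$. Sum over the intervals. \wbox

\pf{Lemma \ref{ls}}
Put $\alpha=\eps/(8R)$ and $q=1+\lfloor16n\sigma^2/(\alpha\eta^2)\rfloor$. By (\ref{sb}) and a union bound, the following holds with probability at least $1-\alpha$: each member of $\mathcal N$ at distance at least $\eps/8$ from $f$ differs from $f$ by at least $\eta$ at some $X_i$.

The error vector $e=(\bar y_i-f(X_i))_i$ has $E|e|^2=n\sigma^2/q$, so $|e|<\eta/4$ with probability at least $1-\alpha$. The least squares property then gives $\max_i|\hat f(X_i)-f(X_i)|\le2|e|<\eta/2$.

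On both events, the member of $\mathcal N$ nearest to $\hat f$ differs from $f$ by less than $\eta$ at every $X_i$. It is therefore within $\eps/8$ of $f$. Hence $\|\hat f-f\|_\infty\le\eps/4$, and the last evaluation has regret at most $\eps/2$. The failure events contribute at most $2\alpha\cdot2R=\eps/2$. The budget is $nq+1$. \wbox

\pf{Lemma \ref{grad}}
The finite fourth moment and monotonicity give $S(r)\le Cr^{-d-4}$. So for $r\ge1$,
\[
\int_{|\xi|\ge r}|\xi|^2S(|\xi|)\,d\xi\le S(r)^{1/(d+4)}\int_{|\xi|\ge1}|\xi|^2S(|\xi|)^{(d+3)/(d+4)}d\xi\le CS(r)^{1/(d+4)}.
\]
Let $w$ and $e$ be unit vectors. The function $t\mapsto\partial_wf(x+te)$ is the Fourier transform of a finite measure $\nu$. Since $|\langle B^Te,\xi\rangle|\le|\xi|$, Cauchy--Schwarz gives $|\nu|([r,\infty))\le CS(r)^{1/(2d+8)}$. By (F2), this function is either identically zero or nonzero almost everywhere.

Suppose $\partial_wf$ vanishes on a subset of $\X$ of positive volume. By polar coordinates, every $x\in\X$ lies on a line that meets this subset in positive length. So $\partial_wf$ vanishes on $\X$, which means $w\perp\Gamma$.

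If the gradients sampled so far do not span $\Gamma$, choose a unit vector $w\in\Gamma$ orthogonal to them. Almost surely $\partial_wf\ne0$ at the next point, and the span grows. Since $\dim\Gamma\le d$, the lemma follows. \wbox

\pf{Lemma \ref{jets}}
\emph{Estimates at one point.} Put $\tau=D^{-1/(4k)}$ and $q=4k^2+k$. For $x\in\X$, observe $f(tx)$ at $t=\tau i/q$, $0\le i\le q$. These points lie in $\X$. Differentiate the interpolating polynomial $j\le k$ times at zero. The weights are $O(\tau^{-j})$, and the rule is exact for polynomials of degree $q$. By Taylor's theorem and (\ref{der}), the result estimates $T_jf(x)$ with bias $O(\tau^{q+1-j})=O(D^{-k})$ and Gaussian noise of variance $O(D^{1/2})$.

\emph{The design.} Let $\Phi(x)\in\R^{n_0}$ list a basis of the polynomials of degree at most $k$ restricted to $\X$, so that $n_0\le(D+1)^k$. Take $n=2(D+1)^{k+2}$ points $x_i\in\X$ that maximize $\det V$, where $V=\sum_i\Phi(x_i)\Phi(x_i)^T$. Write $l(x,y)=\Phi(x)^TV^{-1}\Phi(y)$. Replacing $x_i$ by $x$ multiplies the determinant by
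\[
\{1+l(x,x)\}\{1-l(x_i,x_i)\}+l(x,x_i)^2\le1 .
\]
Sum over $i$, using $\sum_il(x_i,x_i)=n_0$ and $\sum_il(x,x_i)^2=l(x,x)$. This gives
\[
l(x,x)\le\frac{n_0}{n-n_0+1}\le\frac{2n_0}{n}\le D^{-2}.
\]

Let $\hat T_j$ be the least squares fit to the estimates at the $x_i$. Its bias at any point is at most $\{n\,l(x,x)\}^{1/2}O(D^{-k})=O(D^{-k/2})$. Its random part is a Gaussian polynomial $G$ with $\mathrm{Var}\,G(x)=O(D^{-3/2})$.

\emph{Uniformity in $x$.} Markov's polynomial inequality on a segment gives $|\nabla G(x)^T(y-x)|\le2k^2\|G\|_\infty$ for $x,y\in\X$. So $G$ is $4k^2\|G\|_\infty$-Lipschitz on $\X$ in the norm whose unit ball is $\X-\X$. In that norm, $\X$ has a $1/(8k^2)$-net of at most $(1+16k^2)^D$ points. The maximum of $|G|$ over the net is at least $\|G\|_\infty/2$. Hence $E\|G\|_\infty=O(D^{1/2}D^{-3/4})$. \wbox

\pf{Lemma \ref{flat}}
A compactly supported measure is determinate, so $S>0$ everywhere. Put $d\tilde\mu=S(|\lambda|+1)\,d\lambda$. Let $\mathcal P$ be the closure of the set of polynomials that belong to $L^2(\tilde\mu)$.

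\smallskip
\emph{Step 1: $\mathcal P\ne L^2(\tilde\mu)$.} If $\mu$ has an infinite moment, then so does $\tilde\mu$, and $\mathcal P$ is finite-dimensional. Assume now that all moments are finite. Then $w(\lambda)=S(|\lambda|)$ decays faster than every power. Call $a>0$ \emph{admissible} if there is a nonzero function $h$ with $|h|\le Cw^a$ and $\int\lambda^jh\,d\lambda=0$ for all $j\ge0$.

For admissibility it is enough to have a nonzero $h$ with vanishing moments and
\begin{equation}\label{adm}
\int|h|^2w^{-2a}\,d\lambda<\infty .
\end{equation}
Indeed, $h_1=h*1_{[-1,1]}$ is nonzero, has vanishing moments, and satisfies $|h_1(\lambda)|\le CS((|\lambda|-1)^+)^a$. So $h_1(2\lambda)$ obeys the required bound. Since $\mu$ has a density, (F3) gives a nonzero $h_0\in L^2(\mu)$ orthogonal to all polynomials. By (\ref{marg}), $h=h_0m$ satisfies (\ref{adm}) with $a=1/(2d)$.

We claim that if $a$ is admissible, then so is $5a/4$. Put $W=w^a$, and take $h$ real. Its Cauchy transform is not identically zero, so $\int h(\lambda)(\lambda-z_0)^{-1}d\lambda\ne0$ for some $z_0$ in the upper half-plane. For any polynomial $q$, the quotient $(q(\lambda)-q(z_0))/(\lambda-z_0)$ integrates to zero against $h$. Therefore
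\begin{equation}\label{ev1}
|q(z_0)|\le C\int|q|W\,d\lambda .
\end{equation}

Let $p$ be a polynomial with only real zeros and $|p(z_0)|=1$. Assign its ordered zeros alternately to two factors, so that $p=q\tilde q$ and $|q(z_0)|=|\tilde q(z_0)|=1$. Because the zeros interlace, the argument of $H=q/\tilde q$ on the upper half-plane stays in an interval of length $\pi$. After multiplying $H$ by a unimodular constant, we have $\mathrm{Re}\,H^{2/3}\ge|H|^{2/3}/2$ there. The Poisson integral at $z_0$ of the boundary values of this positive harmonic function is at most its value at $z_0$. Hence $\int|H|^{2/3}(1+\lambda^2)^{-1}d\lambda\le C$.

Now $|q|=|p|^{1/2}|H|^{1/2}$. By (\ref{ev1}) and H\"older's inequality,
\[
1\le C\Big(\int|p|^2W^4(1+\lambda^2)^3d\lambda\Big)^{1/4}\Big(\int\frac{|H|^{2/3}}{1+\lambda^2}\,d\lambda\Big)^{3/4}.
\]
Since $W(1+\lambda^2)^3$ is bounded, we obtain
\begin{equation}\label{ev2}
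|p(z_0)|^2\le C\int|p|^2W^3\,d\lambda ,
\end{equation}
with $C$ independent of $p$.

This inequality extends to every polynomial. Reflecting zeros from the upper to the lower half-plane preserves $|p|$ on $\R$ and does not decrease $|p(z_0)|$. After this reflection, write $p=p_1+ip_2$ with real polynomials $p_1,p_2$. By the Hermite--Biehler theorem, each of them is zero or has only real zeros. Apply (\ref{ev2}) to both.

There is thus a nonzero $u\in L^2(W^3)$ with $p(z_0)=\int puW^3d\lambda$ for all polynomials $p$. The function $(\lambda-z_0)uW^3$ has vanishing moments, and it satisfies (\ref{adm}) with $5a/4$ in place of $a$. This proves the claim.

By iteration, some $a\ge1$ is admissible. For the corresponding $h$, the function $h(2\lambda)/S(|\lambda|+1)$ is bounded, nonzero and orthogonal to all polynomials in $L^2(\tilde\mu)$. Step 1 is complete.

\smallskip
\emph{Step 2: there are $h_*\perp\mathcal P$ and $t\in[-1,1]$ with $\int h_*e^{it\lambda}d\tilde\mu=2$.} Take a nonzero $h\perp\mathcal P$, and put $\psi_0(t)=\int he^{it\lambda}d\tilde\mu$. This function is not identically zero. If it is nonzero somewhere on $[-1,1]$, rescale $h$.

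Otherwise, consider the maximal interval containing $[-1,1]$ on which $\psi_0$ vanishes. Near a finite end of it, there are an interior point $s$ and a number $t\in[-1,1]$ with $\psi_0(s+t)\ne0$. Differentiating at $s$ shows that $he^{is\lambda}$ is orthogonal to every monomial in $L^2(\tilde\mu)$. Rescale this function instead.

\smallskip
\emph{Step 3: construction of $g$.} Let $\mathcal D_k$ be the space of compactly supported $h\in L^2(\tilde\mu)$ with $\int\lambda^jh\,d\tilde\mu=0$ for $j<k$. A linear functional on the compactly supported functions that vanishes on $\mathcal D_k$ is a combination of these $k$ moments. Hence $\mathcal D_k^\perp\subset\mathcal P$, and $h_*$ lies in the closure of $\mathcal D_k$.

Choose $h\in\mathcal D_k$ with $\|h\|\le\|h_*\|+1$ such that $\psi(s)=\mathrm{Re}\int he^{is\lambda}d\tilde\mu$ satisfies $\psi(t)\ge1$. The derivatives of $\psi$ of order less than $k$ vanish at zero, and $\psi^{(k)}$ is bounded. So $|\psi(s)|\le C_k|s|^k$.

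Let $\chi$ be the characteristic function of the uniform law on $\BB_{d-1}$, with $\chi=1$ if $d=1$. Put $g(z)=\psi(z_1)\chi(z_2,\dots,z_d)$. On the Fourier support of $g$ we have $S(|\xi|)\ge S(|\xi_1|+1)$, so $\|g\|_{\HH}\le C\|h\|_{L^2(\tilde\mu)}$. This bound does not depend on $k$. Multiplying $g$ by a fixed constant completes the proof. \wbox

\pf{Lemma \ref{hidden}}
We may assume that $\sigma>0$. Draw $\theta$ uniformly from the vertices. Khintchine's inequality gives $E_\theta f_\theta(x)^2\le CD^{-k}$ for every $x\in\X$.

Let $P$ be the joint law of $\theta$ and the history. Let $P_0$ be the same law when the observations come from the zero function, so that $\theta$ is independent of the history. Then
\[
\mathrm{KL}(P_0\,\|\,P)=\frac1{2\sigma^2}\sum_nE_0f_\theta(x_n)^2\le\frac{CN}{\sigma^2D^k},\qquad
E_0\max_nf_\theta(x_n)\le\Big(\frac{CN}{D^k}\Big)^{1/2}.
\]
Since $|f_\theta|\le R$ and $\sigma\le1$, Pinsker's inequality gives
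\[
b-\eps\le E\max_nf_\theta(x_n)\le C'\{N/(\sigma^2D^k)\}^{1/2}.
\]
Rearranging proves the lemma. \wbox

\end{document}
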